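# Competition Determines the Regret of Incentivizing Massive Unknown Workers for Budget-Limited Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform with budget $B$ must recruit at least $K$ strategic workers per time slot, while their sensing abilities are an unknown $\alpha$-Hölder function of $M$-dimensional contexts. For this problem, Li et al. proposed the truthful CACI mechanism, with regret bound $O(B^{\frac{2\alpha+M}{3\alpha+M}}\ln^{1/3}B)$. However, CACI buys every exploratory sample at the highest possible price, no matter how strongly the workers compete. In this paper, we propose a *Leave-One-Out Pricing* (LOOP) mechanism, in which competition sets the price of exploration. LOOP is deterministic, and it is truthful in every slot for every realization of the rewards. Given a bound $\bar\Delta$ on the gap between the baseline's reward per unit budget and the quality-to-bid ratios of the first few losing workers, its regret is
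$$\tilde O\Big(B^{\frac{\alpha+M}{2\alpha+M}}+\bar\Delta^{\frac{\alpha}{3\alpha+M}}B^{\frac{2\alpha+M}{3\alpha+M}}\Big).$$
For every $K\ge2$ and every $\bar\Delta$, we prove a lower bound that matches up to logarithmic factors, even for randomized mechanisms that are truthful only in expectation. A variant that needs no bound on the gap improves on the CACI bound in the worst case and attains the optimal exponent $\frac{\alpha+M}{2\alpha+M}$ on random populations of at least $B$ workers.

## I. Introduction

Crowdsensing platforms buy data from workers whose costs are private and whose abilities are unknown. When the workers outnumber the samples that the budget can buy, their abilities must be inferred from side information. Li, Chai, Yang, Hu and Duan [1] formalized this problem and proposed the *Context-Aware CMAB-based Incentive* (CACI) mechanism. It samples a partition of the context space uniformly and then runs an auction on the estimates. Their main theorem [1, Theorem 1] bounds its regret against a baseline auction with known abilities by $O(B^{\frac{2\alpha+M}{3\alpha+M}}\ln^{1/3}B)$.

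Without incentive constraints, Hölder bandits admit the smaller exponent $\frac{\alpha+M}{2\alpha+M}$ [2], [3]. To reach it, exploration must concentrate on promising workers and pay them close to their costs, so it must depend on the bids. This raises two difficulties. First, a worker's critical payment may depend on samples that would have been collected only under another bid. Second, a bid changes the expense of exploration, and hence the number of slots left for exploitation.

In this paper, we resolve both difficulties. In each exploration round, we price a worker by an order statistic of the *other* workers' scores. The rank of this statistic drops by one per round, so that each round collects all the data needed to price the next. Moreover, a winner who lowers its bid can only increase the remaining budget. The resulting regret depends on a *competition gap* $\Delta$, which involves only the baseline's winners and about $\log_2\log_2B$ losers.

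Our main contributions are as follows.

- We bound the regret of LOOP in terms of the gap (Theorem 1), under the same truthfulness requirement as [1] (Theorem 2). The bound improves on [1] by a logarithmic factor for the largest gaps, and by a polynomial factor when the gap is polynomially small.
- We give a single mechanism, not told the gap, that keeps our worst-case bound and has regret $\tilde O(B^{\frac{\alpha+M}{2\alpha+M}})$ on massive random populations (Corollary 1).
- We prove matching lower bounds (Theorem 3). For $K\ge2$, they determine the minimax regret for every gap up to logarithmic factors. In particular, the exponent of [1] cannot be lowered on all instances.

Sec. II surveys related work. Sec. III describes the problem and Sec. IV the baseline. We design and analyze LOOP in Sec. V, give the lower bounds in Sec. VI, and conclude in Sec. VII.

## II. Related Work

Bandit mechanisms for budget-limited recruitment were studied in [4], [5]. They learn each worker separately, so their bounds grow with the number of workers. Contexts remove this dependence, in [6] for non-strategic workers and in [1] for strategic ones. We take the model, the baseline and the partition of the context space from the off-line part of [1].

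Truthfulness is known to make learning harder. Babaioff, Sharma and Slivkins [7] and Devanur and Kakade [8] proved $\Omega(T^{2/3})$ lower bounds for deterministic $T$-round pay-per-click auctions, and [7] identified the obstacle that payments may depend on unobserved data. Randomized mechanisms that are truthful in expectation avoid it and have $\tilde O(\sqrt T)$ welfare regret [9]. In our problem, payments consume the budget, and Theorem 3 shows that randomization does not improve the exponent. Feng, Liaw and Zhou [10] obtain negative revenue regret when the best bidder leads by a constant. For contextual procurement without a budget, Chen, Feng and Zhao [11] obtain $\tilde O(T^{2/3})$ welfare regret with exact truthfulness and $\tilde O(\sqrt T)$ with approximate truthfulness.

Several of our tools are borrowed. The exploration is a form of successive elimination [12] on the batch schedule of [13], [14]. Nested confidence intervals were used for monotone allocation in [9], and critical payments go back to [15]. The idea that a few extra bidders can replace information is due to Bulow and Klemperer [16]. Our lower bounds use the bump functions of [2], [3], and they relate payment error to exploration in the spirit of [8].

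## III. System Model and Problem Description

### A. System Model

There are $N\ge K+1$ workers. Worker $i$ has a public context $s_i\in[0,1]^M$ and a private cost $c_i\in[b_{min},b_{max}]$ per slot. It submits one bid $b_i$ in the same interval before the first slot. We choose the monetary unit so that $b_{max}=1$, and write $\beta=b_{min}\in(0,1)$.

The rewards $r_i^{[t]}$ are independent Bernoulli variables with unknown means $\mu_i=\mu(s_i)$. We call the array of all $r_i^{[t]}$ the *reward table*. The platform observes $r_i^{[t]}$ only if it recruits worker $i$ in slot $t$.

**Assumption 1 (Hölder condition).** For known $L>0$ and $\alpha\in(0,1]$, we have $|\mu(s)-\mu(s')|\le L\|s-s'\|^\alpha$ for all $s,s'$.

An exponent $\alpha>1$ would force $\mu$ to be constant. We write $D=M/\alpha\ge1$.

### B. Problem Formulation

A mechanism is *feasible* if it satisfies the following constraints.

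- It recruits at least $K$ workers in each of the slots $1,2,\dots$ until it stops.
- It pays each worker $i$ recruited in slot $t$ an amount $p_i^{[t]}\in[\beta,1]$, and the total payment never exceeds $B$.
- Its decisions use only the contexts, the bids, the rewards already observed and possibly internal randomness.

The utility of worker $i$ in slot $t$ is $p_i^{[t]}-c_i$ if it is recruited, and zero otherwise.

**Definition 1 (Truthfulness).** A mechanism is truthful if, for every reward table and all bids of the others, bidding $c_i$ maximizes the utility of worker $i$ in every slot.

**Definition 2 (Individual rationality).** A mechanism is individually rational if a truthful worker never has negative utility in any slot.

Our lower bounds also cover mechanisms that have these properties only *in expectation*. This means that a truthful bid maximizes the worker's expected total utility and makes it non-negative.

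The objective is the expected total reward under truthful bids. We assume $B\ge3$. Hidden constants may depend on $K,M,\alpha,L,\beta$ and on the constants $\chi$ and $f_0$ introduced below, but not on $B$, $N$ or the gap. The notation $\tilde O$ also hides powers of $\ln B$.

## IV. Baseline Mechanism

For $a\ge0$, let $\pi(a,x)=\min\{1,a/x\}$ if $x>0$, and $\pi(a,x)=1$ otherwise. This function is non-increasing in $x$, and for $b\in(0,1]$,
$$b\le\pi(a,x)\iff a/b\ge x. \tag{1}$$

Let $\rho_i=\mu_i/b_i$. Let $\rho_{(m)}$ be the $m$-th largest of these ratios, or zero if $m>N$, and put $\rho^*=\rho_{(K+1)}$. The baseline of [1] repeatedly recruits a set $S^*$ of $K$ workers with the largest ratios and pays them $p_i^*=\pi(\mu_i,\rho^*)\ge b_i$, until the budget runs out. Its reward per unit budget is
$$V=\frac{\sum_{i\in S^*}\mu_i}{\sum_{i\in S^*}p_i^*}\in\Big[\rho^*,\frac{\mu_{max}}\beta\Big],$$
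where $\mu_{max}=\max_s\mu(s)$. Its expected reward $R^*$ lies in $[BV-K,BV]$. The *regret* of a mechanism is $R^*$ minus the mechanism's expected reward.

**Definition 3 (Competition gap).** For $h\ge1$, let $\Delta_h=V-\rho_{(K+h)}$. The competition gap is $\Delta=\Delta_{\bar h}$, where $\bar h=\lceil\log_2\log_2B\rceil$.

The quantity $\Delta_h$ is non-decreasing in $h$ and lies in $[0,1/\beta]$.

**Assumption 2.** $V\le\chi\rho^*$ for a constant $\chi\ge1$, which need not be known.

This holds with $\chi=1/(\beta\mu_{min})$ if all abilities are at least $\mu_{min}>0$. It holds with $\chi=1$ if the cap on the payments is inactive, that is, if $p_i^*=\mu_i/\rho^*$ on $S^*$. The proof of [1, Proposition 3] replaces $p_i^*$ by $\mu_i/\rho^*$, so it treats the case $\chi=1$. We allow the cap to be active.

## V. Our LOOP Mechanism

### A. Mechanism Design

**Parameters.** LOOP takes an integer $h\ge1$ and an accuracy $\varepsilon\in(0,1)$. Let $\theta=1/(2^{h+1}-1)$, and for $\ell=0,\dots,h+1$ let
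$$\varepsilon_\ell=\varepsilon^{(1+\theta)(1-2^{-\ell})},\quad w_\ell=\varepsilon_\ell/\beta,\quad n_\ell=\lceil\varepsilon_\ell^{-2}\ln B\rceil,\quad m_\ell=K+h+1-\ell .$$
Let $d\ge1$ be the smallest power of two with $L(\sqrt M/d)^\alpha\le\varepsilon$, and let $B^\#=(K+h)d^M\sum_{\ell=1}^{h+1}n_\ell$.

We call $(h,\varepsilon)$ *admissible* if $\varepsilon^\theta\le1/2$ and $B^\#\le B$. In that case $\varepsilon_0=1$, $\varepsilon_{h+1}=\varepsilon$, and
$$\varepsilon_{\ell-1}\ge2\varepsilon_\ell,\qquad \varepsilon_{\ell-1}/\varepsilon_\ell^2=\varepsilon^{-1-\theta},\qquad B^\#=O(h\varepsilon^{-2-D}\ln B). \tag{2}$$

**Shortlist.** We partition the context space into $d^M$ equal hypercubes. Within each, abilities differ by at most $\varepsilon$. The shortlist $\mathcal A$ contains the $K+h$ lowest bidders of each hypercube, or all of its workers if it has fewer. Ties are broken by index. Let $\kappa_i$ be the $(K+h)$-th lowest bid among the other workers in the hypercube of $i$, or $1$ if there is no such bid.

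**Estimates.** Exploration has $h+1$ rounds, and round $\ell$ lasts $n_\ell$ slots. For $i\in\mathcal A$, let $\bar r_{i,\ell}$ be the average of $r_i^{[t]}$ over round $\ell$. Starting from $I_{i,0}=[0,1]$, let $\hat\mu_{i,\ell}$ be the point of $I_{i,\ell-1}$ nearest to $\bar r_{i,\ell}$, and let
$$I_{i,\ell}=I_{i,\ell-1}\cap[\hat\mu_{i,\ell}-\varepsilon_\ell,\hat\mu_{i,\ell}+\varepsilon_\ell].$$
We define these quantities from the whole reward table, so they do not depend on the bids. Theorem 2 shows that only observed entries affect the mechanism.

The *score* of $i$ is $y_{i,\ell}=\hat\mu_{i,\ell}/b_i$. Since the intervals are nested, every reward table satisfies
$$|y_{i,\ell'}-y_{i,\ell}|\le w_\ell\qquad\text{for }\ell'\ge\ell. \tag{3}$$
Let $Y_\ell(m)$ be the $m$-th largest round-$\ell$ score in $\mathcal A$, and $Y_\ell^{-i}(m)$ the $m$-th largest in $\mathcal A\setminus\{i\}$. Missing values are zero. Thus $Y_\ell(m+1)\le Y_\ell^{-i}(m)\le Y_\ell(m)$.

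**Exploration prices.** We set $p_{i,1}=\kappa_i$, and for $1\le\ell\le h$,
$$p_{i,\ell+1}=\min\Big\{p_{i,\ell},\ \pi\big(\hat\mu_{i,\ell},\,Y_\ell^{-i}(m_\ell)-10w_\ell\big)\Big\}. \tag{4}$$
Round $\ell$ recruits $\mathcal A_\ell=\{i\in\mathcal A:b_i\le p_{i,\ell}\}$. These sets are nested, and $\mathcal A_1=\mathcal A$. Exploration therefore costs
$$Z=\sum_{\ell=1}^{h+1} n_\ell\sum_{i\in\mathcal A_\ell}p_{i,\ell}\le B^\#.$$

**Winners.** For the last round $\ell=h+1$ we drop the round index, and we put $\lambda=Y(K+1)$. A $K$-subset $U\subseteq\mathcal A$ is *plausible* if $y_i\ge y_k-4w$ for all $i\in U$ and $k\in\mathcal A\setminus U$. For example, the $K$ highest scorers form a plausible set.

The winner set $S$ is the plausible set that *minimizes* $\sum_{i\in U}\hat\mu_i$, with ties broken by a fixed order on sets. We minimize because capped workers yield more reward per unit payment than the others, so the remaining places should absorb as little budget as possible.

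If $\lambda\le4w$, let $T=0$. Otherwise, let
$$P=\sum_{i\in S}\frac{\min\{\hat\mu_i,\lambda+4w\}}{\lambda-4w},\qquad T=\Big\lfloor\frac{B-Z}{P}\Big\rfloor. \tag{5}$$

> **Algorithm 1: LOOP$(h,\varepsilon)$**
>
> 1. *Initialization.* Form the shortlist $\mathcal A$.
> 2. *Exploration.* For $\ell=1,\dots,h+1$, recruit all of $\mathcal A_\ell$ for $n_\ell$ slots, and pay each $i\in\mathcal A_\ell$ the price $p_{i,\ell}$ per slot.
> 3. *Exploitation.* Recruit $S$ for $T$ slots. In each slot, pay each $i\in S$ the supremum of the bids with which it would be recruited in that slot, given the other bids and the reward table.

### B. Regret Analysis

Let $\mathcal E$ be the event that $|\bar r_{i,\ell}-\mu_i|\le\varepsilon_\ell$ for all $i\in\mathcal A$ and all rounds $\ell$. There are at most $B^\#\le B$ such pairs, so Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-2/B$.

**Lemma 1.** On $\mathcal E$, the following hold.

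(a) $|\hat\mu_{i,\ell}-\mu_i|\le\varepsilon_\ell$ for all $i\in\mathcal A$ and all rounds $\ell$.

(b) $\rho_{(m)}-2w_\ell\le Y_\ell(m)\le\rho_{(m)}+w_\ell$ for $m\le K+h$.

(c) There are a plausible set $S'$ and a bijection $\sigma:S^*\to S'$ with $|\hat\mu_{\sigma(i)}-\mu_i|\le2w$.

*Proof.* If $\mu_i\in I_{i,\ell-1}$, then projecting onto this interval does not increase the distance to $\mu_i$. Hence (a) holds in round $\ell$ and $\mu_i\in I_{i,\ell}$, so (a) follows by induction.

Take any set $U$ of at most $K+h$ workers. In each hypercube, replace its members by the same number of lowest bidders. This gives a set $U'\subseteq\mathcal A$ and a bijection $\sigma:U\to U'$ that preserves hypercubes and satisfies $b_{\sigma(i)}\le b_i$. Thus $\rho_{\sigma(i)}\ge\rho_i-w$. Taking $U$ to be the top $m$ workers and using (a) gives (b). The case $m>N$ is trivial.

For (c), take $U=S^*$ and $S'=U'$. Members of $S'$ have ratio at least $\rho^*-w$. A worker outside $S^*$ has ratio at most $\rho^*$. A worker $k\in S^*\setminus S'$ shares a hypercube with some $k'\in S'\setminus S^*$ who bids no more, so $\rho_k\le\rho_{k'}+w\le\rho^*+w$. By (a), the scores in $S'$ are at least $\rho^*-2w$ and all other scores are at most $\rho^*+2w$. Hence $S'$ is plausible. Finally, $|\hat\mu_{\sigma(i)}-\mu_i|\le2\varepsilon\le2w$. ∎

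We now state our main result. Let $\Lambda=\bar h^2\ln B$.

**Theorem 1.** Under Assumptions 1 and 2, the regret of LOOP with admissible parameters is at most
$$B^\#\Delta_h+O\big(\varepsilon B+h^2\varepsilon^{-1-D-\theta}\ln B\big). \tag{6}$$
Consequently, for all sufficiently large $B$ and every $\bar\Delta\in[0,1/\beta]$, there are admissible parameters for which the regret on every instance with $\Delta\le\bar\Delta$ is
$$O\Big(\Lambda^{\frac{\alpha}{2\alpha+M}}B^{\frac{\alpha+M}{2\alpha+M}}+(\bar\Delta\Lambda)^{\frac{\alpha}{3\alpha+M}}B^{\frac{2\alpha+M}{3\alpha+M}}\Big). \tag{7}$$

*Proof.* By Theorem 2 below, each recruitment is determined by rewards from earlier slots. Each recruitment of $i$ therefore contributes $\mu_i$ in expectation. Since $R^*\le BV$, the regret is at most $\mathbb E[R_1+R_2]$, where
$$R_1=\sum_{\ell=1}^{h+1}n_\ell\sum_{i\in\mathcal A_\ell}(Vp_{i,\ell}-\mu_i),\qquad R_2=V(B-Z)-T\sum_{i\in S}\mu_i .$$
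The following two propositions are proved in Appendices B and C.

**Proposition 1.** On $\mathcal E$, $R_1\le B^\#\Delta_h+O(h^2\varepsilon^{-1-D-\theta}\ln B)$.

**Proposition 2.** On $\mathcal E$, $R_2\le14\chi\varepsilon B/\beta^2+3K/\beta$.

We always have $R_1+R_2\le B/\beta$, so the complement of $\mathcal E$ contributes at most $2/\beta$. This proves (6).

For (7), let $h$ be the largest integer with $2^{h+1}-1\le(\log_2B)/(4+D)$. For a sufficiently large constant $C_0$, let
$$\varepsilon=\varepsilon(\bar\Delta)=\max\Big\{C_0(\Lambda/B)^{\frac1{2+D}},\ (\bar\Delta\Lambda/B)^{\frac1{3+D}}\Big\}. \tag{8}$$
For large $B$ we have
$$1\le h\le\bar h,\qquad B^{-1}\le\varepsilon\le B^{-\frac1{4+D}},\qquad \frac{4+D}{\log_2B}\le\theta\le\frac{3(4+D)}{\log_2B}.$$
Hence $2\le\varepsilon^{-\theta}\le2^{3(4+D)}$. By (2) and the choice of $C_0$, we also have $B^\#\le B$, so the parameters are admissible. By (8), both $\bar\Delta\Lambda\varepsilon^{-2-D}$ and $\Lambda\varepsilon^{-1-D}$ are at most $\varepsilon B$. Since $\Delta_h\le\bar\Delta$, the bound (6) is $O(\varepsilon B)$, which is (7). ∎

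The choice $\bar\Delta=1/\beta$ is always valid. It gives regret $o(B^{\frac{2\alpha+M}{3\alpha+M}}\ln^{1/3}B)$, because $\frac{\alpha}{3\alpha+M}\le\frac14$.

The bound (6) is also useful for fixed $h$. If $\Delta_h=0$, then $\varepsilon=(B^{-1}\ln B)^{1/(2+D+\theta)}$ gives regret $\tilde O(B^{1-1/(2+D+\theta)})$, whereas the exponent in [1] is $1-1/(3+D)$. An inactive cap means $\Delta_1=0$. So $h=1$ already gives a polynomial improvement on all instances covered by the proof in [1].

### C. Truthfulness and Individual Rationality

The next theorem is proved in Appendix D. It needs neither Assumption 1 nor Assumption 2, and no bound on the gap.

**Theorem 2.** With admissible parameters, LOOP is feasible, truthful and individually rational.

### D. Extension to Massive Populations

We call a population *massive* if $N\ge B$ and the pairs $(s_i,c_i)$ are i.i.d. with density at least $f_0>0$ on $[0,1]^M\times[\beta,1]$. For such populations, the regret is also averaged over these pairs.

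The platform need not know whether the population is massive. Take $h$ and $\varepsilon(\cdot)$ as in the proof of Theorem 1, and let $\varepsilon^-=\varepsilon(0)$ and $\varepsilon^+=\varepsilon(1/\beta)$. The mechanism LOOP$^*$ tests whether every hypercube of the partition for $\varepsilon^-$ contains $K+h+1$ workers who bid at most $\beta+\varepsilon^-$. If so, it runs LOOP$(h,\varepsilon^-)$. Otherwise, it runs LOOP$(h,\varepsilon^+)$.

**Corollary 1.** For sufficiently large $B$, LOOP$^*$ is feasible, truthful and individually rational. Its regret is

- $O(\Lambda^{\frac{\alpha}{3\alpha+M}}B^{\frac{2\alpha+M}{3\alpha+M}})$ on every instance satisfying Assumptions 1 and 2;
- $O(\Lambda^{\frac{\alpha}{2\alpha+M}}B^{\frac{\alpha+M}{2\alpha+M}})$ on massive populations, under Assumption 1 alone.

*Proof.* The two partitions are nested, so the coarse shortlist is contained in the fine one. A worker outside the fine shortlist is thus recruited by neither mechanism. While a worker stays on the fine shortlist, its bid does not change the $(K+h+1)$-th lowest bid of any hypercube, and so does not change the test. As functions of its own bid, its recruitments and payments therefore equal those of one fixed LOOP mechanism, and Theorem 2 applies.

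If the test fails, we use (7) with $\bar\Delta=1/\beta$. Suppose that it succeeds, and write $\varepsilon=\varepsilon^-$. A hypercube containing a maximizer of $\mu$ then has $K+h$ workers with ratio at least
$$\frac{\mu_{max}-\varepsilon}{\beta+\varepsilon}\ge\frac{\mu_{max}}\beta-\frac{2\varepsilon}{\beta^2}.$$
Hence $\Delta_h\le2\varepsilon/\beta^2$. If $V\le4\varepsilon/\beta^2$, the regret is at most $BV=O(\varepsilon B)$. Otherwise Assumption 2 holds with $\chi=2$, and (6) gives $O(\varepsilon B)$.

In a massive population, each hypercube has an expected $\Omega(N\varepsilon^{1+D})=\Omega(B^{1/(2+D)})$ workers with cost at most $\beta+\varepsilon$. By the Chernoff bound and a union bound over $d^M\le B$ hypercubes, the test fails with probability at most $1/B$. This event contributes at most $1/\beta$ to the regret. ∎

For example, the off-line synthetic setting of [1] has uniform contexts and costs with $\alpha=1$ and $M=2$. When $N\ge B$, the exponent falls from $4/5$ to $3/4$.

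## VI. Lower Bounds

**Theorem 3.** Let $K\ge2$, let $B$ be sufficiently large, and let $\bar\Delta\in[0,1/\beta]$. Consider any feasible, possibly randomized, mechanism that is truthful and individually rational in expectation. There is an instance satisfying Assumption 1, Assumption 2 with $\chi=2$, and $\Delta\le\bar\Delta$, on which its regret is
$$\Omega\Big(B^{\frac{\alpha+M}{2\alpha+M}}+\bar\Delta^{\frac{\alpha}{3\alpha+M}}B^{\frac{2\alpha+M}{3\alpha+M}}\Big).$$

*Proof.* Let $g=\min\{L/9,(1-\beta)/3\}$. The following two propositions are proved in Appendices E and F.

**Proposition 3.** For any $K\ge1$, every feasible mechanism has regret $\Omega(B^{\frac{1+D}{2+D}})$ on some instance satisfying Assumption 1 with $\Delta=0$. The same bound holds on any massive population, for some $\mu$ satisfying Assumption 1.

**Proposition 4.** Let $K\ge2$ and $B^{-1/(2+D)}\le\gamma\le g$. Every mechanism as in Theorem 3 has regret $\Omega(\gamma^{\frac1{3+D}}B^{\frac{2+D}{3+D}})$ on some instance satisfying Assumption 1 with $\Delta\le\gamma$ and $V\le2\rho^*$.

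Proposition 3 gives the first term, since $\Delta=0$ implies $V=\rho^*$. Let $\gamma=\min\{\bar\Delta,g\}\ge g\beta\bar\Delta$. If $\gamma<B^{-1/(2+D)}$, the second term is at most a constant times the first. Otherwise, Proposition 4 gives the second term. The larger of the two terms is at least half their sum. ∎

Thus, for $K\ge2$, the bound (7) and both bounds of Corollary 1 are optimal up to logarithmic factors.

## VII. Conclusion

In this paper, we have determined the minimax regret of the off-line incentive problem of [1] as a function of the budget and the competition gap, up to logarithmic factors, for every fixed $K\ge2$. With a constant gap, the exponent $\frac{2\alpha+M}{3\alpha+M}$ is unavoidable. As the gap closes, the exponent falls to the non-strategic value $\frac{\alpha+M}{2\alpha+M}$, and a deterministic mechanism that is truthful in every slot attains the whole range.

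We have not shown that one mechanism can adapt to every intermediate gap, and we have not proved the second term of the lower bound for $K=1$. Our constants also depend on $K$, and we have not optimized this dependence.

## Appendix A: Two Structural Lemmas

Both lemmas hold for all bids and all reward tables.

**Lemma 2.** If $i\in\mathcal A\setminus\mathcal A_\ell$, then $y_{i,\ell}<Y_\ell(m_\ell+1)-16w_\ell$. In particular, $\mathcal A_\ell$ contains the $\min\{m_\ell+1,|\mathcal A|\}$ highest scorers of round $\ell$.

*Proof.* By (1) and (4), some round $\ell'<\ell$ has
$$y_{i,\ell'}<Y_{\ell'}^{-i}(m_{\ell'})-10w_{\ell'}\le Y_{\ell'}(m_{\ell'})-10w_{\ell'}.$$
By (3), each score moves by at most $w_{\ell'}$ between rounds $\ell'$ and $\ell$, and hence so does each order statistic. Thus $y_{i,\ell}<Y_\ell(m_{\ell'})-8w_{\ell'}$. We conclude using $m_{\ell'}\ge m_\ell+1$ and $w_{\ell'}\ge2w_\ell$. ∎

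**Lemma 3.**

(a) If $j$ belongs to a plausible set, then $y_j\ge Y^{-j}(K)-4w\ge\lambda-4w$, and $j\in\mathcal A_{h+1}$.

(b) Every $k\in\mathcal A$ with $\hat\mu_k>\lambda+4w$ belongs to every plausible set.

(c) Among the plausible sets $U$, the set $S$ minimizes $\sum_{i\in U}\min\{\hat\mu_i,\lambda+4w\}$.

(d) If $\lambda>4w$, then $P\ge\sum_{i\in S}\pi(\hat\mu_i,\lambda-4w)\ge K\beta$.

*Proof.* A $K$-set containing $j$ omits one of the $K$ highest scorers other than $j$. This gives the inequality in (a), and Lemma 2 then gives $j\in\mathcal A_{h+1}$.

In (b), we have $y_k\ge\hat\mu_k>\lambda+4w$. If a plausible set omitted $k$, all its members would have scores above $\lambda$. Then $K+1$ scores would exceed $\lambda$, which is impossible.

By (b), the sum in (c) equals $\sum_{i\in U}\hat\mu_i-\sum_{k\in\mathcal A}(\hat\mu_k-\lambda-4w)_+$. The last sum does not depend on $U$, which proves (c).

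Finally, the term of $i$ in (5) is at least $\pi(\hat\mu_i,\lambda-4w)$, which is at least $b_i$ by (a) and (1). This proves (d). ∎

## Appendix B: Proof of Proposition 1

Every recruitment contributes at most $V\le1/\beta=w_0$ to $R_1$. We use this bound in round $1$. In round $\ell+1$, we also use it for the $m_\ell$ highest scorers of round $\ell$.

Any other $i\in\mathcal A_{\ell+1}$ has $Y_\ell^{-i}(m_\ell)=Y_\ell(m_\ell)\ge\rho_{(K+h)}-2w_\ell$ by Lemma 1(b). By (1), (4) and Lemma 1(a),
$$p_{i,\ell+1}\big(\rho_{(K+h)}-12w_\ell\big)\le\hat\mu_{i,\ell}\le\mu_i+w_\ell .$$
Since $p_{i,\ell+1}\le1$, it follows that $Vp_{i,\ell+1}-\mu_i\le\Delta_h+13w_\ell$. Summing over all recruitments gives
$$R_1\le B^\#\Delta_h+13|\mathcal A|\sum_{\ell=1}^{h+1}n_\ell w_{\ell-1}+\frac{K+h}\beta\sum_{\ell=1}^{h+1}n_\ell .$$
We have $|\mathcal A|=O(h\varepsilon^{-D})$. By (2), $n_\ell w_{\ell-1}=O(\varepsilon^{-1-\theta}\ln B)$ and $\sum_\ell n_\ell=O(\varepsilon^{-2}\ln B)$. Since $D\ge1$, the last two terms are $O(h^2\varepsilon^{-1-D-\theta}\ln B)$. ∎

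## Appendix C: Proof of Proposition 2

If $\rho^*\le10w$, then $R_2\le BV\le10\chi wB$ and the claim holds. Assume therefore that $\rho^*>10w$. Lemma 1(b) gives $\rho^*-2w\le\lambda\le\rho^*+w$, so $\lambda>8w$ and $P\le3K$. Define
$$W^*=\sum_{i\in S^*}\min\{\mu_i,\rho^*\},\qquad X^*=\sum_{i\in S^*}(\mu_i-\rho^*)_+,$$
$$\hat W=\sum_{i\in S}\min\{\hat\mu_i,\lambda+4w\},\qquad\hat X=\sum_{k\in\mathcal A}(\hat\mu_k-\lambda-4w)_+ .$$
Since $W^*=\rho^*\sum_{i\in S^*}p_i^*$, we have $V/\rho^*=1+X^*/W^*\le\chi$.

We compare $S$ with the set $S'$ of Lemma 1(c). Lemma 3(c) gives $\hat W\le W^*+5Kw$. Keeping only the terms of $\hat X$ indexed by $S'$ gives $\hat X\ge X^*-7Kw$. By Lemma 3(b), $\sum_{i\in S}\hat\mu_i=\hat W+\hat X$, and so
$$\sum_{i\in S}\mu_i\ge\hat W+X^*-8Kw. \tag{9}$$

By (5), $\rho^*P\le(\lambda+2w)P=\hat W+6wP$. Multiplying by $V/\rho^*$ gives
$$VP\le\hat W+\frac{X^*}{W^*}(W^*+5Kw)+6\chi wP\le\hat W+X^*+5(\chi-1)Kw+6\chi wP. \tag{10}$$
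Subtracting (9) from (10) and using $P\ge K\beta$, we obtain
$$VP-\sum_{i\in S}\mu_i\le8\chi Kw+6\chi wP\le14\chi wP/\beta .$$
Finally, $TP\le B$ and $B-Z-TP<P\le3K$. Hence
$$R_2=V(B-Z-TP)+T\Big(VP-\sum_{i\in S}\mu_i\Big)\le\frac{3K}\beta+\frac{14\chi wB}\beta .\qquad∎$$

## Appendix D: Proof of Theorem 2

Fix a reward table, a worker $j$, and the bids of the others. The shortlist is the same for all bids with which $j$ is shortlisted. Hence so are the quantities $Y_\ell^{-j}(\cdot)$ and $p_{j,\ell}$. Below, primes denote quantities computed when $j$ bids $b_j'\ge b_j$ instead of $b_j$.

**Lemma 4.** If $j$ is in the winner set when bidding $b_j'$, then it is in the winner set when bidding $b_j$, and $T\ge T'$.

*Proof.* Lowering the bid to $b_j$ raises the scores of $j$ weakly and leaves all other scores unchanged. Plausible sets containing $j$ therefore stay plausible, and no set omitting $j$ becomes plausible. The order in which sets are preferred does not depend on the bids, so $j$ remains a winner.

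For $i\ne j$, lowering the bid cannot raise $\kappa_i$ or lower $Y_\ell^{-i}(m_\ell)$. Thus $p_{i,\ell}\le p'_{i,\ell}$, and $i\in\mathcal A_\ell$ implies $i\in\mathcal A'_\ell$. By Lemma 3(a), worker $j$ takes part in every round under both bids, at the same prices. Hence $Z\le Z'$.

If $T'=0$, we are done. Otherwise $\lambda\ge\lambda'>4w$. For $a\ge0$, the function $x\mapsto\min\{a,x+4w\}/(x-4w)$ is non-increasing on $x>4w$. The winner set under $b_j'$ is still plausible under $b_j$, so Lemma 3(c) gives $P\le P'$. Therefore $T\ge T'$. ∎

*Truthfulness and individual rationality.* The exploration rounds occupy fixed slots. Worker $j$ is shortlisted whenever $b_j<\kappa_j$, and $p_{j,\ell}\le\kappa_j$. So the bids with which it is recruited in round $\ell$ form an initial segment of $[\beta,1]$. If this segment is non-empty, its supremum is the payment $p_{j,\ell}$.

By Lemma 4, the bids with which $j$ is recruited in a given exploitation slot also form an initial segment, and the payment is again its supremum.

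In any slot with supremum $\tau$, a truthful bid yields utility $(\tau-c_j)_+$, while any bid yields either $\tau-c_j$ or $0$. If the segment is empty, every bid yields $0$. This proves both properties, and shows that all payments lie in $[\beta,1]$.

*Number of workers and budget.* Since $|\mathcal A|\ge K+1$, Lemma 2 shows that each exploration slot has at least $K+1$ workers. Each exploitation slot has $K$ workers.

Suppose that $T>0$ and that a winner $j$ would also win with bid $b'_j$. Lemma 3(a) gives $\hat\mu_j/b_j'\ge Y^{-j}(K)-4w\ge\lambda-4w$. So its payment is at most $\pi(\hat\mu_j,\lambda-4w)$. By Lemma 3(d), the total payment is at most $Z+TP\le B$.

*Recruitments use only observed rewards.* We argue by induction on $\ell$. After round $\ell$, the platform knows the estimates of all workers in $\mathcal A_\ell$ for rounds up to $\ell$. By Lemma 2, these workers include the $m_\ell+1$ highest scorers, or all of $\mathcal A$. Hence the platform knows each $Y_\ell^{-i}(m_\ell)$. For $\ell\le h$, it can then compute $p_{i,\ell+1}$ for $i\in\mathcal A_\ell$, and thus $\mathcal A_{\ell+1}$.

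Every plausible set lies in $\mathcal A_{h+1}$ by Lemma 3(a). The highest score outside a $K$-set is one of the top $K+1$ scores, which are known. So the platform can compute $S$ and $T$.

*Exploitation payments use only observed rewards.* Let $j\in S$. It suffices to determine, for each $b_j'\ge b_j$, whether $j$ would win, and if so the value of $T'$. By Lemma 3(a), $j$ would not win unless it stayed on the shortlist and
$$b_j'\le p_{j,h+1},\qquad y'_j\ge Y^{-j}(K)-4w .$$
These conditions involve only known quantities. Suppose that they hold. Then (1) and (4) give $y'_{j,\ell}\ge Y_\ell^{-j}(m_\ell)-10w_\ell$ for $\ell\le h$, and the second condition gives the same for $\ell=h+1$. Only the scores of $j$ have changed, so in every round
$$Y'_\ell(m_\ell)\ge Y_\ell(m_\ell+1),\qquad Y'_\ell(m_\ell+1)\ge Y_\ell(m_\ell+1)-10w_\ell .$$
By Lemma 2, every $i\in\mathcal A\setminus\mathcal A_\ell$ therefore satisfies
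$$y_{i,\ell}<Y'_\ell(m_\ell)-16w_\ell,\qquad y_{i,\ell}<Y'_\ell(m_\ell+1)-6w_\ell .$$
Under $b_j'$, such a worker is not among the $m_\ell+1$ highest scorers of round $\ell$. If $\ell\le h$, then (4) excludes it from $\mathcal A'_{\ell+1}$. If $\ell=h+1$, it belongs to no plausible set.

Consequently, the round-$\ell$ order statistics needed under $b_j'$ can be computed within $\mathcal A_\ell$. Moreover $\mathcal A'_{\ell+1}\subseteq\mathcal A_\ell$, and the prices paid in round $\ell+1$ use only estimates from rounds up to $\ell$. So the observed rewards determine $Z'$, the winner set under $b_j'$, and $T'$. ∎

## Appendix E: Proof of Proposition 3

For $z\in[0,1]^M$ and $0<a\le L/9$, define
$$\psi_{z,a}(s)=\Big(a-\frac L3\|s-z\|^\alpha\Big)_+ .$$
This function is $\alpha$-Hölder with constant $L/3$. It vanishes at distance at least $(3a/L)^{1/\alpha}$ from $z$, and this radius is at most $1/3$.

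For small $\eta>0$, a grid provides $J\ge c_0\eta^{-D}$ points $z_1,\dots,z_J$ with first coordinate in $[1/3,2/3]$, such that the sets $\{\psi_{z_k,\eta}>0\}$ are disjoint. Here $c_0>0$ is a constant.

Let $\nu_G$ be the total number of recruitments from a set $G$ of workers. A feasible mechanism makes at most $B/\beta$ recruitments.

**Lemma 5.** Fix a feasible mechanism, the contexts and the bids. Suppose that two ability vectors $\mu,\mu'$ agree outside $G$, and that $\mu_i=1/2\le\mu_i'\le1/2+\eta$ on $G$, where $\eta\le1/4$. Then every statistic $F$ of the run with values in $[0,B/\beta]$ satisfies
$$|\mathbb E_\mu F-\mathbb E_{\mu'}F|\le\frac B\beta\sqrt{2\eta^2\,\mathbb E_\mu\nu_G}.$$
This remains true for a random population whose law is the same in both cases.

*Proof.* Each recruitment from $G$ contributes at most $-\frac12\ln(1-4\eta^2)\le4\eta^2$ to the relative entropy between the two laws of the run, and nothing else contributes. By the chain rule, the relative entropy is at most $4\eta^2\mathbb E_\mu\nu_G$. Pinsker's inequality bounds the total variation distance by the square root of half this quantity. ∎

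We now prove Proposition 3. Let $\eta=c_1B^{-1/(2+D)}$ for a small constant $c_1$. Let $\mu^0\equiv1/2$ and $\mu^k=1/2+\psi_{z_k,\eta}$, and let $G_k$ be the set of workers with $\psi_{z_k,\eta}(s_i)>0$. Some $k$ has $\mathbb E_{\mu^0}\nu_{G_k}\le B/(\beta J)$. Since $\eta^2B/J\le c_1^{2+D}/c_0$, Lemma 5 gives $\mathbb E_{\mu^k}\nu_{G_k}\le B/(2\beta)$ for small $c_1$ and large $B$. The expected reward under $\mu^k$ is then at most $(B/\beta)(1/2+\eta/2)$.

For the first claim, place $K+\bar h$ workers of cost $\beta$ at each of $z_1,\dots,z_J$. Under $\mu^k$, we have $V=\rho_{(K+\bar h)}=(1/2+\eta)/\beta$. So $\Delta=0$, and the regret is at least $\eta B/(2\beta)-K$.

For the second claim, let $c'$ be a small constant. A worker within distance $(c'\eta)^{1/\alpha}$ of $z_k$ and with cost at most $\beta+c'\eta$ has ratio at least $(1/2+3\eta/4)/\beta$. A massive population contains an expected $\Omega(B^{1/(2+D)})$ such workers, and hence at least $K+1$ of them with probability at least $1-1/B$. Since $V\ge\rho^*$, the regret is at least $\eta B/(4\beta)-O(1)$. ∎

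## Appendix F: Proof of Proposition 4

In the instances below, the correct payment to one winner depends on the best member of a large crowd. Every sample from the crowd costs $\Omega(\gamma)$ in regret.

*The instances.* Let $\eta=\frac12(\gamma/B)^{1/(3+D)}$. The lower bound on $\gamma$ gives $\eta\le\gamma/2$. Take $z_1,\dots,z_J$ as in Appendix E, let $e_1=(1,0,\dots,0)$, and define
$$\mu^0=\tfrac12+\psi_{0,\gamma}-\psi_{e_1,g/2},\qquad\mu^k=\mu^0+\psi_{z_k,\eta}\quad(1\le k\le J).$$
These functions take values in $[0,1]$ and satisfy Assumption 1. Let $v_0=1/2$ and $v_k=1/2+\eta$ for $k\ge1$, and put $q_k=(1-g)/(2v_k)$. Instance $k\in\{0,\dots,J\}$ has ability function $\mu^k$ and the following workers:

- $K-1$ *anchors* at the origin, with cost $1$ and ability $1/2+\gamma$;
- one worker $a$ at $e_1$, with cost $q_k-1/B$ and ability $(1-g)/2$;
- a *crowd* $C$ with $K+\bar h$ workers of cost $1$ at each of $z_1,\dots,z_J$.

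For $B\ge1/g$, the cost of $a$ is at least $1-3g\ge\beta$.

In instance $k$, the anchors and $a$ have ratios strictly above $v_k$, and $\rho^*=\rho_{(K+\bar h)}=v_k$. The baseline pays $1$ to each anchor and $q_k$ to $a$. Therefore
$$\Delta=V-v_k=\frac{(K-1)(1/2+\gamma-v_k)}{K-1+q_k}\in[\gamma/4,\gamma].$$
Also $1/2\le V\le1\le2\rho^*$.

*A lower bound on the regret.* Let $R$ be the largest regret over these instances, plus $K+1/\beta$. Fix instance $k$, and let $u_a$ be the expected total utility of $a$. Put $\xi_a=Vq_k-\mu_a$, and $\xi_i=V-\mu_i$ for $i\ne a$. The budget constraint, individual rationality and $\nu_a\le B/\beta$ give
$$B\ge\sum_{i\ne a}\mathbb E\nu_i+q_k\mathbb E\nu_a-1/\beta+u_a .$$
Multiplying by $V$ and using $R^*\ge BV-K$, we get $R\ge\sum_i\xi_i\mathbb E\nu_i+u_a/2$.

We have $\xi_a=\Delta q_k$. The values $\xi_i$ of the anchors are negative and sum to $-\Delta q_k$. Each crowd worker has $\xi_i\ge\Delta$.

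A slot with no crowd worker must recruit $a$ and all the anchors, so its values $\xi_i$ sum to zero. In a slot with $x\ge1$ crowd workers, they sum to at least $\Delta(x-q_k)\ge\Delta gx$. Hence, in every instance,
$$R\ge\frac{\gamma g}4\,\mathbb E\nu_C+\frac{u_a}2. \tag{11}$$

*Worker $a$ is recruited often.* Suppose that $R\le c_2\eta B$ for a small constant $c_2$. Write $\mathbb E_0$ for expectation in instance $0$. By (11),
$$\mathbb E_0\nu_C\le\frac{4c_2\eta B}{\gamma g}\le\frac{2c_2B}g .$$
The expected reward in instance $0$ is at least $B/2-R$. Every slot contains $a$ or a crowd worker, so the total number of recruitments is at most $K(\nu_a+\nu_C)$. For small $c_2$, these facts give $\mathbb E_0\nu_a\ge B/(4K)$.

Let $G_k$ be the set of workers at $z_k$, and choose $k\ge1$ with $\mathbb E_0\nu_{G_k}\le\mathbb E_0\nu_C/J$. Then
$$\eta^2\,\mathbb E_0\nu_{G_k}\le\frac{4c_2\eta^{3+D}B}{c_0\gamma g}\le\frac{4c_2}{c_0g}.$$
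Consider the run with the bids of instance $0$ and the abilities $\mu^k$. For small $c_2$, Lemma 5 shows that $\mathbb E\nu_a\ge B/(8K)$ in this run. Applying individual rationality to a worker $a$ whose true cost is $q_0-1/B$, we see that its expected payment in this run is at least $(q_0-1/B)\mathbb E\nu_a$.

*Worker $a$ earns a large utility.* In instance $k$, worker $a$ can produce exactly this run by bidding $q_0-1/B$. Moreover,
$$q_0-q_k=\frac{2\eta(1-g)}{1+2\eta}\ge\eta,$$
because $2\eta\le g\le1/3$. Truthfulness in expectation therefore gives $u_a\ge\eta B/(8K)$ in instance $k$. By (11), $R\ge\eta B/(16K)$, which is a contradiction if $c_2<1/(16K)$.

Hence $R>c_2\eta B$. Since $\eta B=\frac12\gamma^{\frac1{3+D}}B^{\frac{2+D}{3+D}}$ tends to infinity uniformly over the allowed $\gamma$, the additive constant $K+1/\beta$ is negligible, and the proposition follows. ∎
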